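# Dimension-Free Error Bounds for Modular Random-Projection Norm Verification, Tight for Large Moduli

Claude

*Autonomous unpublished manuscript*

## Abstract

The L2-norm of a secret-shared vector can be checked by comparing the squared sum of $N$ random projections, computed modulo $\phi$, with a threshold. Duan and Canny bounded the false acceptance probability of this test by a quantity never below $(7/8)^N$, for moduli that grow with the square root of the dimension. We prove bounds that do not involve the dimension and become tight as $\phi$ grows relative to the norms tested. Let $L$ be the nominal bound, let a vector of norm at least $R>L$ be fixed before the challenge, and put $\delta=L^2/R^2$. For the original ternary challenges, the limiting error exponent as $\phi/R\to\infty$ is the smaller of a chi-square exponent and a binomial one. With centered binomial challenges of order five it rises to $\min\{(\delta-1-\ln\delta)/2,\ \ln 2\}$. No linear test with $N$ rows of bounded integer coefficients has a better trade-off between the two error exponents once the dimension and $L$ are large. For fixed norm ratios and $\phi\ge7N^{3/2}L$, both errors of the order-five test are within constant factors of this benchmark. Finally, the ternary test rejects all sufficiently long vectors with exponentially high probability if $\phi>(3\sqrt3/2)L$, and this constant cannot be lowered.

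## 1 Introduction

Many distributed data mining algorithms reduce to adding up vectors held by users. Secret sharing keeps these vectors private, but it also hides a user who submits a huge vector to move the sum. Duan and Canny [7] proposed an inexpensive defence. The user proves in zero knowledge that $N$ random projections of her vector have a small squared sum. The projections are computed in a word-sized ring $\mathbb Z_\phi$, so the number of commitments to them does not depend on the dimension $m$.

Their main result, Theorem 3.1 of [7], bounds the probability of accepting a vector $d$ with $\delta=L^2/|d|^2<1$ by
$$\Big(\big(\tfrac78-\tfrac5{24}\delta+\tfrac{75}{288}\delta^2\big)\exp\big(\tfrac12\delta-\tfrac5{12}\delta^2\big)\Big)^N .$$
It requires $\phi\ge56.5\sqrt m\,L$. The proof truncates a Laplace transform at the fourth moment, as Achlioptas [1] does for real projections. The same truncation appears in the recent treatment of Garivier and Pilliat [8], who point out that the Gaussian comparison used for the upper tail can fail for the lower tail.

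The same test is now a standard tool in lattice-based proofs. Baum and Lyubashevsky [3] proved a $2^{-N}$ bound for an $L_\infty$ version. For the L2 version, Gentry, Halevi and Lyubashevsky [9] obtained much better constants than those of [7] by heuristically replacing the challenge entries with Gaussians. Lyubashevsky, Nguyen and Plançon [13] use this heuristic and also consider centered binomial entries. Beullens and Seiler [4] remove the dependence on $m$, still under the heuristic, for $N=256$ and a modulus 125 times the norm. In secure aggregation, PINE [15] verifies the norm exactly with a different proof system, whose proofs grow with $m$. It contains a rigorous dimension-free analysis of ternary projections, used to detect wraparound rather than to separate two nearby norms.

These works leave open how large the false acceptance probability really is, and whether another challenge distribution or decision rule would do better.

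### 1.1 Our Results

We answer both questions when the modulus is large relative to the norms being tested.

1. We bound the errors for every dimension and modulus (Theorem 3.1). For ternary challenges, wraparound adds at most $4e^{-\phi^2/(8R^2)}$ to the base of the exponential. Centered binomial challenges of order five attain the Gaussian exponent, up to a cap of one bit per projection, as $\phi/R\to\infty$.
2. For fixed norm ratios and $\phi/L$ of order at least $N^{3/2}$, we sharpen these bounds to constant multiples of chi-square and binomial tails (Theorem 3.2).
3. We prove matching lower bounds for large $m$ and $L$ (Theorem 3.3). One of them covers every linear test with bounded integer coefficients, whatever its decision rule.
4. We locate the ratio $\phi/L$ at which the test stops rejecting long vectors (Theorem 3.4). The obstruction is the subgroup of order three in the circle.

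The false rejection bound in Theorem 3.1(a) is the standard one [1, 8], and is included for completeness. Our lower-tail proof starts from Haagerup's Fourier method [11], which Havrilla and Tkocz [12] applied to discrete variables. It also uses a single-sign-change argument in the spirit of Nazarov and Podkorytov [14]. The tilting step is that of Bahadur and Ranga Rao [2], and the interpolation behind Theorem 3.4 follows Cohn and Kumar [6]. The chi-square half of Theorem 3.3 is a modular counterpart of lower bounds for real projections [5]. See [10] for a general transfer of such bounds to integer sketches.

## 2 Preliminaries

Vectors $d\in\mathbb Z_\phi^m$ are represented with coordinates in $[-\phi/2,\phi/2]$, and $|d|$ is the L2-norm of this representative. For real $x$, let $\|x\|$ be the distance from $x$ to $\phi\mathbb Z$.

**Threat Model.** The user may choose any $d$, but must fix it before the challenges are drawn. As in the analysis of [7], we treat the challenges as truly random and the commitments and zero-knowledge proofs as sound.

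### 2.1 The Test

A *challenge of order $h$* is a vector whose entries are independent, each a sum of $h$ independent *ternary* variables. A ternary variable takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Given independent challenges $c_1,\dots,c_N$, the test accepts if
$$z=\sum_{k=1}^N\|c_k\cdot d\|^2\le hNL^2/2 .$$
For $h=1$ this is the test of [7]. A cheating user may commit to other representatives of $c_k\cdot d$ modulo $\phi$, but this can only increase $z$.

Preventing overflow in the sum over all $n$ users is a separate matter. It needs $nR<\phi/2$ when accepted vectors have norm below $R$.

### 2.2 The Exponents

Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. Define
$$I_G(\delta)=\tfrac12(\delta-1-\ln\delta),\qquad I_B(\delta)=\ln2-H(\delta/2),\qquad I=\min\{I_G,I_B\}.$$
We use $I_G$ for all $\delta>0$, and $I_B$ and $I$ for $0<\delta<1$. All three decrease on $(0,1)$. Numerically, $I_B$ is the smaller one for $\delta$ below about $0.254$, and $I_G=\ln 2$ at about $0.102$.

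## 3 User Data Verification

### 3.1 Error Bounds

**THEOREM 3.1.** *Let $m$, $N$, $\phi$ and $L$ be arbitrary.*

*(a) If $\delta=L^2/|d|^2>1$, then for every $h$ the test rejects $d$ with probability at most $e^{-NI_G(\delta)}$.*

*Now let $|d|\ge R>L$ and $\delta=L^2/R^2$.*

*(b) For $h=1$,*
$$\Pr[\text{accept}]\le\Big(e^{-I(\delta)}+4e^{-\phi^2/(8R^2)}\Big)^N .$$

*(c) For $h\ge5$ and every $X\ge R$,*
$$\Pr[\text{accept}]\le\Big(\max\big\{e^{-I_G(\delta)},\,e^{-I(L^2/X^2)}\big\}+4e^{-\phi^2/(8hX^2)}\Big)^N .$$

*If $\delta\le\frac12$, the number 8 in (b) and (c) may be replaced by 4.*

There is no upper limit on $|d|$, and any $R$ between $L$ and $|d|$ may be used. Taking $X=\sqrt{\phi R}$ in (c), the exponent tends to $\min\{I_G(\delta),\ln2\}$ as $\phi/R\to\infty$.

For the next two theorems fix $\delta<1<\delta_0$ and put $R=L/\sqrt\delta$. Call $d$ *short* if $|d|\le L/\sqrt{\delta_0}$ and *long* if $|d|\ge R$. Set
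$$\alpha_N=\Pr[\chi^2_N>N\delta_0],\qquad \gamma_N=\Pr[\chi_N^2\le N\delta],\qquad \beta_N=\Pr[\mathrm{Bin}(N,\tfrac12)\le N\delta/2].$$

**THEOREM 3.2.** *There is a constant $K=K(\delta,\delta_0)$ such that the following holds for all $m$ and $N$ whenever $\phi\ge3\sqrt h\,N^{3/2}L$. Every short vector is rejected with probability at most $K\alpha_N$. Every long vector is accepted with probability at most*
$$K\max\{\gamma_N,\beta_N\}\quad\text{if }h=1,\qquad\qquad K\max\{\gamma_N,2^{-N}\}\quad\text{if }h\ge5 .$$

### 3.2 Optimality

A *linear test of height $A$* draws an $N\times m$ integer matrix $C$, with entries in $[-A,A]$, from any distribution. It then decides, possibly at random, from $C$ and $Cd\bmod\phi$. Both the distribution and the rule may depend on all parameters.

**THEOREM 3.3.** *Fix $N$, $A$ and $\eta>0$, and assume $\phi\ge3R$.*

*(a) For every sufficiently large integer $R$ and every $m\ge R^2$, the test with $h=1$ accepts some long vector with probability at least $\max\{\gamma_N,\beta_N\}-\eta$.*

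*(b) For every sufficiently large $m$ there is an $L_0$ such that the following holds for $L\ge L_0$. If a linear test of height $A$ rejects each short vector with probability at most $\alpha_N$, then it accepts some long vector with probability at least*
$$\max\{\gamma_N,\ (1-\alpha_N)2^{-N}\}-\eta .$$

Since $\alpha_N<\frac12$, the order-five test comes within constant factors of this benchmark in both errors. In particular, its limiting pair of exponents, $I_G(\delta_0)$ and $\min\{I_G(\delta),\ln2\}$, is optimal among linear tests of bounded height.

### 3.3 Size of the Modulus

**THEOREM 3.4.** *Let*
$$\Delta=\frac2{27}-\frac{hL^2}{2\phi^2}-\frac1{11}\exp\Big(-\frac{\pi^2h|d|^2}{\phi^2}\Big).$$
*If $\Delta>0$, the test accepts $d$ with probability at most $e^{-32N\Delta^2}$.*

*Conversely, suppose that $L>2\phi/\sqrt{27h}+\sqrt m/3$, or that $3\mid\phi$ and $L>2\phi/\sqrt{27h}$. Then a vector of norm at least $\sqrt m(\phi-1)/3$ is accepted with probability tending to 1 as $N\to\infty$.*

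For $h=1$ the critical ratio is therefore $\phi/L=3\sqrt3/2\approx2.598$. Above it, all vectors longer than a suitable multiple of $\phi$ are rejected with exponentially high probability, in every dimension. Below it, when $3\mid\phi$, arbitrarily long vectors pass as the dimension grows.

**Complexity.** Changing $h$ from 1 to 5 leaves the commitments and the structure of the proofs in [7] unchanged. A challenge entry takes ten random bits instead of two, and the final range proof grows by at most three bits.

## 4 Concrete Parameters

The table gives the base of the false acceptance bound. The last two columns are limits for large $\phi/R$.

| $R/L$ | Duan and Canny | $h=1$ | $h=5$ |
|---|---|---|---|
| $\sqrt2$ | 0.9672 | 0.9079 | 0.9079 |
| 2 | 0.9265 | 0.7288 | 0.7275 |
| 3 | 0.8993 | 0.6197 | 0.5199 |
| 4 | 0.8889 | 0.5746 | 0.5000 |

For $N=50$, $R=2L$ and $\phi\ge8R$, the bound for the unchanged protocol falls from $0.022$ to below $1.4\times10^{-7}$.

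For $N=256$ and $|d|\ge R$, Theorem 3.1 gives two statements that need no heuristic:

- If $h=1$ and $\phi\ge6R$, then $\Pr[z\le28R^2]<2^{-128}$.
- If $h=5$ and $\phi\ge15R$, then $\Pr[z\le29.6\,hR^2]<2^{-128}$. Here we take $X^2=1.1R^2$.

The heuristic constant in [4, 9] is 30, with $h=1$. Read as an exact inequality, it is slightly too optimistic. Take $d=(M,1)$ with $M\ge128$. Then $z<30|d|^2$ whenever exactly 30 challenges have a nonzero first entry and $\sum_kc_k[1]c_k[2]<0$. This event has probability at least $0.44\binom{256}{30}2^{-256}>2^{-128}$.

## 5 Conclusion and Future Work

For large moduli, the worst-case error of the ternary test is set, up to constant factors, by flat vectors and by vectors with one nonzero entry. Challenges of order five remove the second obstruction, down to a floor of $2^{-N}$ that all linear tests of bounded height share.

We have not determined the exact exponent when $\phi/R$ is a small constant. Nor have we optimized $K$, so a numerical analysis of one fixed parameter set may improve on the figures in Section 4.

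## A Proof of Theorem 3.1

Let $D=(d,\dots,d)$ consist of $h$ copies of $d$. The test of order $h$ on $d$ is the ternary test on $D$ with bound $\sqrt hL$, and $|D|^2=h|d|^2$. So in this appendix $c$ is always ternary.

For any real vector $a$,
$$E e^{\xi c\cdot a}=\prod_j\cosh^2(\xi a_j/2)\le e^{\xi^2|a|^2/4},\qquad \Pr[|c\cdot a|>x]\le2e^{-x^2/|a|^2}.\tag{1}$$

### Upper Tail

Let $a=D/|D|$ and let $Z$ be standard normal. For $0<t<1$, (1) gives
$$Ee^{t(c\cdot a)^2}=Ee^{\sqrt{2t}\,Z\,c\cdot a}\le Ee^{tZ^2/2}=(1-t)^{-1/2}.$$
Since $\|x\|\le|x|$, rejection implies $\sum_k(c_k\cdot a)^2>N\delta/2$. Markov's inequality with $t=1-1/\delta$ proves (a).

### Lower Tail

For a unit vector $a$, put $\Lambda_a(t)=Ee^{-t(c\cdot a)^2}$.

**Claim.** *For every unit vector $a$ and every $0<\delta<1$ there is a $t$ with*
$$\min\{1,\,1/\delta-1\}\le t\le1/\delta,\qquad e^{t\delta/2}\Lambda_a(t)\le e^{-I(\delta)}.\tag{2}$$
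*If all $a_j^2\le\frac15$, the bound $e^{-I(\delta)}$ may be replaced by $\max\{e^{-I_G(\delta)},\frac12\}$.*

*Proof.* Discard zero coordinates, and let $w_j=a_j^2$ and $w=\max_jw_j$. Let $u$ be normal with mean 0 and variance $t/2$, and define
$$F(t,w)=E|\cos(u\sqrt w)|^{2/w},\qquad G(t)=Ee^{-u^2}=(1+t)^{-1/2}.$$
Since $e^{-ts^2}=Ee^{2ius}$, Hölder's inequality gives
$$\Lambda_a(t)=E\prod_j\cos^2(ua_j)\le\prod_jF(t,w_j)^{w_j}.\tag{3}$$
The bounds on $F$ that we need are in Lemma 1 (Section A.1). Call $t=1/\delta-1$ the *Gaussian choice*. It satisfies $e^{t\delta/2}G(t)=e^{-I_G(\delta)}$.

**Case 1: $w\le\frac15$.** By Lemma 1(iii), $\Lambda_a(t)\le G(t)$ for $t\le9$. If $\delta\ge0.1$, use the Gaussian choice. Otherwise $t=9$ gives at most $e^{-I_G(0.1)}<\frac12$. This proves the last sentence of the Claim.

**Case 2: $w\le0.7$.** Now $\Lambda_a(t)\le G(t)$ for $t\le3$. If $\delta\ge\frac14$, use the Gaussian choice. Otherwise $t=3$ gives at most $\frac12e^{3\delta/2}$. This is at most $e^{-I_B(\delta)}$, because $H(x)\ge3x$ on $[0,\frac18]$ by concavity and $H(\frac18)=0.3767\ldots>\frac38$.

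**Case 3: $w>0.7$ and $\delta\ge0.27$.** We have $\Lambda_a(t)\le G(t)$ for $t\le2$, so the Gaussian choice handles $\delta\ge\frac13$.

For $0.27\le\delta\le\frac13$ take $t=2$. Lemma 1(iv) and (3) give $\Lambda_a(2)\le e^{-0.011}/\sqrt3$. It remains to check that
$$I_G(\delta)+\delta\le\tfrac12\ln3+0.011=0.5603\ldots$$
The left side is convex, and its values at the two endpoints are $0.5596\ldots$ and $0.5493\ldots$

**Case 4: $w>0.7$ and $\delta<0.27$.** Put
$$x=\delta/2,\qquad y=\frac x{1-x},\qquad\tau=\ln\frac1y,\qquad t=\frac\tau w,\qquad S=\frac{1+y}2=\frac1{2(1-x)}.$$
Then $e^{-I_B(\delta)}=e^{x\tau}S$ and $e^{-tw}=y$. From $x\le0.135$ we get $\tau\ge1.857$, $x\tau\le0.2508$ and $\frac23y^4\le0.0004$. In particular $t$ lies in the range required by (2).

For the largest coordinate, Lemma 1(ii) gives
$$\frac{F(t,w)}S\le\Big(1+\frac{3(1-w)}{4w}\Big)^{-1/2}\Big(1+(1-w)\Big[\frac x{1+w}+0.0004\Big]\Big).$$
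Using $2v/(2+v)\le\ln(1+v)\le v$ for $v\ge0$, we obtain
$$\ln\frac{F(t,w)}S\le(1-w)\Big[-\frac3{3+5w}+\frac x{1+w}+0.0004\Big].$$

Every other coordinate has $w_j\le0.3$. Apply Lemma 1(i) with $t_1=1.85/w\le t$. Since $1+t_1\le3.65$, the series there is at most $1.0003$. Hence
$$\ln\frac{F(t,w_j)}S\le\ln(1-x)+\frac12\ln\frac{4w}{w+1.85}+0.0003 .$$

Substituting both bounds into (3) gives $\ln\big(e^{t\delta/2}\Lambda_a(t)\big)+I_B(\delta)\le(1-w)Q$, where
$$Q=\frac{x\tau}w-\frac{3w}{3+5w}+\frac{wx}{1+w}+\ln(1-x)+\frac12\ln\frac{4w}{w+1.85}+0.0007 .$$
We show that $Q<0$. The derivative of $x\tau$ in $x$ is $\tau-1/(1-x)\ge0.7$. Therefore
$$\frac{\partial Q}{\partial x}\ge\frac{0.7}w+\frac w{1+w}-1.157\ge1.2-1.157>0,$$
and we may take $x=0.135$.

The third and fifth terms of $Q$ are concave in $w$. Their sum lies below its tangent at $w=0.75$, which is $0.12941+0.51844(w-0.75)$ to five decimals. Replacing the sum by this tangent leaves a convex function of $w$. Its values at $w=0.7$ and $w=1$ are below $-0.005$ and $-0.009$. So $Q<0$ on $[0.7,1]$. ∎

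### Dealing with Modular Arithmetic

Let $h=1$ and $|d|\ge R$. For every $\lambda>0$, Markov's inequality gives
$$\Pr[\text{accept}]\le M(\lambda)^N,\qquad M(\lambda)=e^{\lambda L^2/2}\,Ee^{-\lambda\|c\cdot d\|^2}.$$

**Step 1: $R\le|d|\le X$.** Take $t$ from the Claim for $a=d/|d|$, and set $\lambda=t/|d|^2$. Then $\lambda L^2/2\le t\delta/2\le\frac12$. Also $\|c\cdot d\|=|c\cdot d|$ unless $|c\cdot d|>\phi/2$. So (1) gives
$$M(\lambda)\le e^{t\delta/2}\Lambda_a(t)+2\sqrt e\,e^{-\phi^2/(4X^2)}.\tag{4}$$

**Step 2: $\delta\le\frac12$, with no upper bound on $|d|$.** Let $\theta(x)=\sum_{n\in\mathbb Z}e^{-\lambda(x-n\phi)^2}$, so that $\theta(x)\ge e^{-\lambda\|x\|^2}$. The Fourier coefficients $\hat\theta(k)$ are positive, and
$$E\theta(c\cdot d)=\sum_k\hat\theta(k)\prod_j\cos^2(\pi kd_j/\phi).$$
Deleting coordinates of $d$ therefore cannot decrease this expectation.

We now choose a real vector $d'$ with $R^2\le|d'|^2\le2R^2$ such that $E\theta(c\cdot d)\le E\theta(c\cdot d')$ for every $\lambda$.

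- If all $|d_j|<R$, let $d'$ be the shortest initial segment of $d$ with norm at least $R$.
- If some $|d_j|\ge R$, let $d'=(R)$. The function $\theta$ is even, and it decreases on $[0,\phi/2]$ by the Jacobi triple product. So $E\theta(c\cdot d)\le\frac12(\theta(0)+\theta(d_j))\le\frac12(\theta(0)+\theta(R))$.

Take $t\ge1$ from the Claim for $a=d'/|d'|$, and set $\lambda=t/|d'|^2$. The term $n=0$ of $\theta$ contributes $\Lambda_a(t)$.

For the other terms, use $-\lambda v^2\le\xi v+\xi^2/(4\lambda)$ with $v=c\cdot d'-n\phi$. Applying (1) and optimizing over $\xi$ gives
$$Ee^{-\lambda(c\cdot d'-n\phi)^2}\le\exp\Big(-\frac{n^2\phi^2}{1/\lambda+|d'|^2}\Big)\le\rho^{n^2},\qquad\rho=e^{-\phi^2/(4R^2)}.$$
We may assume $\rho<\frac14$, since otherwise the desired bound is trivial. Then
$$M(\lambda)\le e^{-I(\delta)}+2\sqrt e\,\frac\rho{1-\rho^3}\le e^{-I(\delta)}+4\rho .$$
This is (b) for $\delta\le\frac12$, with 4 in place of 8.

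**Step 3: $\delta>\frac12$.** If $|d|\le\sqrt2R$, use (4). Otherwise apply Step 2 with $\sqrt2R$ in place of $R$, and use $I(\delta/2)\ge I(\delta)$. This completes the proof of (b).

**Step 4: $h\ge5$.** If $|d|\ge X$, apply (b) to $D$, with $\sqrt hL$ and $\sqrt hX$ in place of $L$ and $R$.

If $|d|<X$, apply (4) to $D$, whose norm is below $\sqrt hX$. All squared coordinates of $D/|D|$ are at most $\frac15$. So the first term of (4) is at most $\max\{e^{-I_G(\delta)},\frac12\}$. Since $e^{-I(L^2/X^2)}\ge\frac12$, part (c) follows. ∎

### A.1 Lemma 1

*Let $0<w\le1$ and $t>0$.*

*(i) For every $0<t_1\le t$,*
$$F(t,w)\le G(t_1)\sum_{n\in\mathbb Z}e^{-\pi^2n^2/(w(1+t_1))}.$$

*(ii) If $w\ge\frac12$ and $y=e^{-tw}$, then*
$$F(t,w)\le\sqrt{\frac w{3+w}}\Big(1+\frac{2y}{1+w}+\frac23(1-w)y^4\Big).$$

*(iii) $F(t,w)\le G(t)$ in each of the ranges $\{w\le\frac15,\ t\le9\}$, $\{w\le0.7,\ t\le3\}$ and $\{w\le1,\ t\le2\}$.*

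*(iv) If $w\ge0.7$, then $w\ln\big(F(2,w)/G(2)\big)\le-0.011$.*

**Proof of (i).** For $|x|<\pi/2$ we have $\ln\cos x\le-x^2/2-x^4/12$. By periodicity, for all real $u$,
$$|\cos(u\sqrt w)|^{2/w}\le e^{-u^2-wu^4/6}+\sum_{n\ne0}e^{-(u-n\pi/\sqrt w)^2}.$$
Let $v$ be centered normal with variance $\sigma^2=t/(2+2t)$. Then
$$E[e^{-u^2}f(u)]=G(t)\,Ef(v),\qquad Ee^{-(u-\mu)^2}=G(t)e^{-\mu^2/(1+t)}.$$
Consequently
$$\frac{F(t,w)}{G(t)}\le Ee^{-wv^4/6}+2\sum_{n\ge1}e^{-\pi^2n^2/(w(1+t))}.\tag{5}$$
Bounding the first term by 1 gives (i) for $t_1=t$. By Poisson summation the right side of (i) equals $\sqrt{w/\pi}\sum_ke^{-k^2w(1+t_1)}$, which decreases in $t_1$. This proves (i).

**Proof of (ii).** Let $p=1/w\in[1,2]$. We use the classical expansion
$$|\cos x|^{2p}=A_0+2\sum_{k\ge1}A_k\cos2kx,\qquad A_0=\frac{\Gamma(p+\frac12)}{\sqrt\pi\,\Gamma(p+1)},\qquad\frac{A_{k+1}}{A_k}=\frac{p-k}{p+k+1}.$$
It gives $F(t,w)=A_0+2\sum_kA_ky^{k^2}$. From $k=3$ on, the terms alternate in sign, decrease in size, and begin with a nonpositive term. So their sum is at most 0. Also
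$$\frac{A_1}{A_0}=\frac1{1+w},\qquad\frac{A_2}{A_0}=\frac{1-w}{(1+w)(1+2w)}\le\frac{1-w}3 .$$
Finally, for $p\ge1$,
$$\frac{d\ln A_0}{dp}=-\sum_{n\ge0}\frac1{2(p+n+\frac12)(p+n+1)}\le-\sum_{n\ge0}\frac1{2(p+n+\frac13)(p+n+\frac43)}=-\frac1{2(p+\frac13)}.$$
Since $A_0=\frac12$ at $p=1$, we get $A_0\le(3p+1)^{-1/2}=\sqrt{w/(3+w)}$.

**Proof of (iii) and (iv).** We first show that the single inequality
$$F(T,w)\le G(T)\big(1-e^{-\pi^2/w}\big)\tag{6}$$
implies $F(t,w)\le G(t)$ for all $t\le T$. For $u\ge0$ let
$$f(u)=e^{-u^2}\mathbf 1[u\le\pi/\sqrt w]-|\cos(u\sqrt w)|^{2/w}.$$
This function is nonnegative up to $\pi/(2\sqrt w)$, decreasing from there to $\pi/\sqrt w$, and nonpositive afterwards. So there is a $u_0$ with $f\ge0$ to its left and $f\le0$ to its right.

Because $\sigma^2<\frac12$, we have $\Pr[|v|>\pi/\sqrt w]\le e^{-\pi^2/w}$. Hence (6) implies $\int_0^\infty f(u)e^{-u^2/T}du\ge0$. For $t\le T$, the ratio $r(u)=e^{-u^2/t+u^2/T}$ is positive and nonincreasing, so
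$$\int_0^\infty f(u)e^{-u^2/t}\,du\ge r(u_0)\int_0^\infty f(u)e^{-u^2/T}\,du\ge0 .$$
Thus $F(t,w)\le G(t)$. It remains to verify (6) in four ranges.

*The ranges $T=9,\ w\le\frac15$ and $T=3,\ w\le\frac12$.* From $e^{-x}\le1-x+x^2/2$,
$$Ee^{-wv^4/6}\le1-\tfrac12w\sigma^4+\tfrac{35}{24}w^2\sigma^8 .$$
By (5) it suffices that
$$e^{-\pi^2/w}+2\sum_{n\ge1}e^{-\pi^2n^2/(w(1+T))}\le\tfrac12w\sigma^4-\tfrac{35}{24}w^2\sigma^8 .$$
After division by $w$, the left side increases and the right side decreases on these ranges. So only the right endpoints need checking. At both, $w(1+T)=2$ and the left side is below $0.0144$. The right side exceeds $0.0178$ for $T=9$ and $0.0279$ for $T=3$.

*The ranges $T=3,\ 0.5\le w\le0.7$ and $T=2,\ 0.7\le w\le1$.* By (ii),
$$\ln\frac{F(T,w)}{G(T)}\le\frac12\ln\frac{(1+T)w}{3+w}+P_T(w),\qquad P_T(w)=\ln\Big(1+\frac{2e^{-Tw}}{1+w}+\frac{e^{-4Tw}}3\Big).$$
The first term is concave. The function $P_T$ is convex, being the logarithm of a sum of log-convex functions. We replace the first term by a tangent and check the endpoints. To five decimals:

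| $T$ | Tangent | $P_T$ at the left end | $P_T$ at the right end |
|---|---|---|---|
| 3 | $-0.16961+0.63224(w-0.65)$ | 0.26108 | 0.13465 |
| 2 | $-0.19473+0.44240(w-0.875)$ | 0.25569 | 0.12703 |

For $T=3$, both endpoint sums are below $-0.003$. For $T=2$, add the convex term $0.011/w$. The endpoint sums are then below $-0.0007$ and $-0.0013$, which proves (iv). Since $e^{-\pi^2/w}<10^{-4}$, inequality (6) holds in both ranges. ∎

## B Proof of Theorem 3.2

Constants in this appendix depend only on $\delta$ and $\delta_0$. We may assume $N\ge\max\{4,\delta^{-1/2}\}$, since smaller $N$ are absorbed into $K$. By Stirling's formula, $\alpha_N$, $\gamma_N$ and $\beta_N$ are at least constant multiples of
$$N^{-1/2}e^{-NI_G(\delta_0)},\qquad N^{-1/2}e^{-NI_G(\delta)},\qquad N^{-1/2}e^{-NI_B(\delta)},$$
respectively. Also $\beta_N\ge2^{-N}$. Put $X=NL$.

If $|d|\ge X$, Theorem 3.1(b) applied to $D$ bounds the acceptance probability by
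$$\big(\tfrac12e^{H(1/(2N^2))}+4e^{-N}\big)^N=O(2^{-N}).$$

Now let $R\le|d|<X$. By (1), the probability that some projection exceeds $\phi/2$ in magnitude is at most $2Ne^{-9N/4}=O(2^{-N})$. Otherwise acceptance implies $W\le N\delta/2$, where
$$W=\sum_kY_k,\qquad Y_k=(c_k\cdot a)^2,\qquad a=D/|D|.$$

Take $t$ from the Claim. It lies in a compact subinterval of $(0,\infty)$ determined by $\delta$. Let $\tilde P$ be the product law in which each $Y_k$ is reweighted by $e^{-tY_k}/\Lambda_a(t)$. Splitting the event into unit intervals gives
$$\Pr[W\le N\delta/2]\le\frac{\big(e^{t\delta/2}\Lambda_a(t)\big)^N}{1-e^{-t}}\ \sup_x\tilde P(x\le W\le x+1).\tag{7}$$

Under $\tilde P$, the third moment of $Y_k$ is bounded, by (1) and $\Lambda_a(t)\ge e^{-t/2}$. The variance is bounded below, as follows. For independent copies $Y,Y'$ under the original law,
$$E(Y-Y')^2=1-\tfrac12\sum_ja_j^4\ge\tfrac12 .$$
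The tilted variance equals $E[(Y-Y')^2e^{-t(Y+Y')}]/(2\Lambda_a(t)^2)$. Apply Jensen's inequality with weight proportional to $(Y-Y')^2$. Since $E[(Y-Y')^2(Y+Y')]$ is bounded by (1), the variance is at least a positive constant.

The Berry–Esseen theorem now bounds the supremum in (7) by $O(N^{-1/2})$. Together with the Claim, this proves both acceptance bounds.

For a short vector $d\neq0$, rejection implies $W>N\delta_0/2$. Reweight by $e^{tY_k}$ with $t=1-1/\delta_0$. The upper-tail estimate of Appendix A bounds the normalizing constant and, applied at a slightly larger $t$, the tilted third moment. The tilted variance is bounded below because $e^{t(Y+Y')}\ge1$. The analogue of (7) gives $O(N^{-1/2}e^{-NI_G(\delta_0)})$. ∎

## C Proof of Theorem 3.3

**(a)** The vector $(R,0,\dots,0)$ is accepted with probability exactly $\beta_N$. Next consider a vector with $R^2$ entries equal to 1 and the rest 0. Reduction modulo $\phi$ can only help it pass. By the central limit theorem, it is accepted with probability at least $\gamma_N-o(1)$ as $R\to\infty$.

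**(b)** Let $\beta$ be the largest acceptance probability of a long vector. Let $Z$ be a standard Gaussian vector in $\mathbb R^m$, and let $[\,\cdot\,]$ denote coordinatewise rounding. Terms $o(1)$ refer to $L\to\infty$ with $m$ fixed. They are uniform over tests, because only finitely many matrices have height $A$.

*The chi-square bound.* Fix a small $\epsilon>0$ and put
$$\sigma_0=\frac{(1-\epsilon)L}{\sqrt{m\delta_0}},\qquad\sigma_1=\frac{(1+\epsilon)R}{\sqrt m},\qquad d^{(i)}=[\sigma_iZ].$$
For large $m$, and then large $L$, with probability at least $1-\epsilon$ the vector $d^{(0)}$ is short and $R\le|d^{(1)}|<\phi/2$. So the test rejects $d^{(0)}$ with probability at most $\alpha_N+\epsilon$. It accepts $d^{(1)}$ with probability at most $\beta+\epsilon$.

Fix $C$, of rank $r\le N$, and let $V$ be its real kernel. Since $V$ is a rational subspace, $\Gamma=V\cap\mathbb Z^m$ is a full lattice in $V$. Write $\sigma_iZ=P+U$ with $P\in V^\perp$ and $U\in V$. These two components are independent.

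The value $C[P+U]$ depends on $U$ only modulo $\Gamma$. As $\sigma_i\to\infty$, the law of $U$ modulo $\Gamma$ converges in total variation to the uniform law. Hence, up to error $o(1)$, the sketch $Cd^{(i)}$ can be generated from $C$ and the $r$-dimensional Gaussian $P$ without knowing $i$.

We therefore obtain a randomized test between $\mathcal N(0,\sigma_0^2\mathrm{Id}_N)$ and $\mathcal N(0,\sigma_1^2\mathrm{Id}_N)$. Its two errors are at most $\alpha_N+\epsilon+o(1)$ and $\beta+\epsilon+o(1)$. By the Neyman–Pearson lemma, the best such test thresholds the squared norm. As $\epsilon\to0$ we have $\sigma_1^2/\sigma_0^2\to\delta_0/\delta$. By continuity, $\beta\ge\gamma_N-\eta$ once $\epsilon$ is small enough.

*The floor.* Let $d^{(2)}=[\sqrt L\,Z]$. With probability $1-o(1)$, it is short and has norm at most $R/3$. Let $v$ be uniform in $\{0,1\}^m$, and put
$$d=\lfloor\phi/2\rfloor v+d^{(2)}\bmod\phi .$$
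If $v\ne0$ and $|d^{(2)}|\le R/3$, some coordinate of $d$ has magnitude at least $\lfloor\phi/2\rfloor-R/3\ge R$. So $d$ is long with probability at least $1-2^{-m}-o(1)$.

The group $C\mathbb Z^m/2C\mathbb Z^m$ has order $2^r$, and $Cv$ is uniform in it. So with probability at least $2^{-N}$ we have $Cv=2Cy$ for an integer vector $y=y(C,v)$. In that case
$$Cd\equiv C(d^{(2)}-ey)\pmod\phi,$$
where $e\in\{0,1\}$ is the parity of $\phi$. The law of $d^{(2)}-ey$ is within $o(1)$ of that of $d^{(2)}$ in total variation.

Thus, given $C$, the probability of accepting $d$ is at least $2^{-N}$ times that of accepting $d^{(2)}$, less $o(1)$. Averaging over $C$ gives $\beta\ge2^{-N}(1-\alpha_N)-2^{-m}-o(1)$. ∎

## D Proof of Theorem 3.4

Let $f(y)=(\arccos y)^2/(4\pi^2)$. Its power series in $1-y$ has nonnegative coefficients, so $f'''\le0$ on $(-1,1]$. Let $p$ be the quadratic that agrees with $f$ at $1$, and with $f$ and $f'$ at $-\frac12$. The Hermite remainder formula gives
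$$f(y)-p(y)=\tfrac16f'''(\xi)(y-1)(y+\tfrac12)^2\ge0 .$$
Substitute $y=\cos(2\pi x/\phi)$ and solve the three interpolation conditions. The result is
$$\frac{\|x\|^2}{\phi^2}\ge\frac2{27}-b_1\cos\frac{2\pi x}\phi+b_2\cos\frac{4\pi x}\phi,\qquad b_1-b_2=\frac2{27},\quad b_1+2b_2=\frac2{3\sqrt3\,\pi}.$$
Thus $b_1=0.0902\ldots<\frac1{11}$ and $b_2=0.0161\ldots>0$.

For a challenge $c$ of order $h$ and $s=c\cdot d$, we have
$$E\cos(2\pi ks/\phi)=\prod_j\cos^{2h}(\pi kd_j/\phi)\ge0 .$$
For $k=1$ this is at most $e^{-\pi^2h|d|^2/\phi^2}$, because $|d_j|\le\phi/2$. Hence $E\|s\|^2/\phi^2\ge hL^2/(2\phi^2)+\Delta$. Since $\|s\|^2/\phi^2\in[0,\frac14]$, Hoeffding's inequality gives the bound $e^{-32N\Delta^2}$.

For the converse, let every coordinate of $d$ be the integer nearest to $\phi/3$, and put $T=\sum_jc[j]$. Then $\|s\|\le\|\phi T/3\|+|T|/3$, and the last term is absent if $3\mid\phi$. We have $\Pr[3\nmid T]=\frac23(1-4^{-hm})$ and $ET^2=hm/2$. By the triangle inequality in $L^2$,
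$$\big(E\|s\|^2\big)^{1/2}\le\phi\sqrt{2/27}+\tfrac13\sqrt{hm/2},$$
again without the last term if $3\mid\phi$. Under either hypothesis this is less than $L\sqrt{h/2}$. The law of large numbers finishes the proof. ∎
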